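\documentclass{elsart}

\usepackage{amssymb,amsmath}

\newcommand\PP{\mathbb P}
\newcommand\EE{\mathbb E}
\newcommand\cC{\mathcal C}
\newcommand\cE{\mathcal E}
\newcommand\cM{\mathcal M}
\newcommand\eps{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Estimating the proportion of invariable sites without the tree:
sharp bounds for densely sampled trees of bounded length}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Under the general Markov plus invariable sites (GM+I) model, the proportion $\delta$ of invariable sites is generically determined by the exact pattern distribution on four taxa. We ask how many sites are needed to estimate it when the tree is unknown. We consider $n$-taxon binary trees with polynomially short edges and total length between $\ell$ and a constant. State frequencies, the relative rate of leaving each state, and $1-\delta$ are assumed bounded away from zero. For fixed small $\ell$ and $\eps$ and all large $n$, the number of sites necessary and sufficient for accuracy $\eps$ in the worst case has order $\sqrt n/(\ell\eps)^2$. If the topology is supplied, the order is $1/(\ell\eps)^2$. The lower bound holds already for the symmetric 2-state model. With more states it uses models in which each state has one dominant substitution, and some such feature is needed: with at least three states and comparable rates for all substitutions, a number of sites independent of $n$ suffices.
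\end{abstract}

\end{frontmatter}

\section{Introduction}

A site that is constant in an alignment may be unable to change, or may simply have escaped change. Estimating the proportion $\delta$ of sites of the first kind is usually part of fitting a tree to the data. Since $\delta$ is a single number, and the tree is a large combinatorial object, it is natural to hope that the tree can be bypassed.

Capture-recapture arguments support this hope. They were applied to codon positions by Sidow, Nguyen and Speed \cite{SNS}, and to quartets of taxa under group-based models by Steel, Huson and Lockhart \cite{SHL}, who obtained an estimate requiring no tree inference. For the general Markov plus invariable sites model, GM+I, Allman and Rhodes \cite{AR} proved generic identifiability and expressed $\delta$ through ratios of determinants in the pattern probabilities of a quartet. They left open whether their formulas lead to a good estimator that avoids a full tree inference, noting that the denominators may vanish on data.

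Later work fitted GM+I by maximum likelihood \cite{JRJ}, and extended identifiability to data from which constant or uninformative patterns have been removed \cite{AHR}. The latter paper points out that the amount of data required had been studied mainly by simulation. Mossel and Roch \cite{MR} do bound the sequence length for rates-across-sites models on large trees. They assume edge lengths are bounded below, so the total length grows with the number of taxa. On such long trees a variable site is rarely constant, and $\delta$ is close to the observed fraction of constant sites. The difficulty in estimating $\delta$ lies with trees of bounded total length. We know of no earlier bounds on the sequence length needed there as the number of taxa grows.

\smallskip

In this paper we determine that length up to a constant factor. We work with $n$-taxon trees whose total length lies between $\ell$ and a constant, and whose edges have length at most a fixed negative power of $n$. State frequencies, relative rates of leaving each state, and $1-\delta$ are bounded below. The accuracy $\eps$ and the length $\ell$ are fixed, and $n$ is large. Section \ref{sec:model} gives the precise conditions.

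We prove that \emph{every} estimator, whether or not it infers a tree, needs on the order of
$$\frac{\sqrt n}{\ell^2\eps^2}$$
sites in the worst case (Theorem \ref{thm:lower}). We also construct a polynomial-time estimator that attains this order for any number of states and builds no tree (Theorem \ref{thm:main}). When the topology is given, the optimal order is $1/(\ell\eps)^2$ (Theorem \ref{thm:known}). Ignorance of the tree thus costs a factor of order exactly $\sqrt n$. Even so, $\delta$ can be estimated from sequences so short that almost every edge carries no substitution at any site.

The lower bound applies to the symmetric 2-state model, and to DNA models in which transversions are sufficiently rare. It is unaffected by restricting to generic parameters. On the other hand, if there are at least three states and all substitutions have comparable rates, a number of sites independent of $n$ is enough (Theorem \ref{thm:three}).

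\smallskip

Our lower bound uses Le Cam's comparison of two mixtures \cite{Tsy}. The square root arises from the birthday problem, as it does in collision tests for uniformity \cite{GR,Pan}. The idea of optimizing a capture-recapture ratio over candidate splits is taken from \cite{SHL}. The main new ingredients are a family of trees along which a change in $\delta$ is invisible to first order, and an estimator based on the containments between sets of mutated taxa at different sites.

\section{The GM+I Model on Densely Sampled Trees}\label{sec:model}

Let $T$ be a binary tree whose leaves are $n$ taxa, and let $[\kappa]$ be the set of states, $\kappa\ge2$. With probability $\delta$ a site is \emph{invariable}, and all vertices receive one state drawn from a distribution $\pi_I$. We write $\delta_i=\delta\pi_I(i)$. Otherwise the site is \emph{variable}, and its states $(X_u)$ at the vertices form a Markov process on $T$. We use $\Pr$ for the law of a variable site, $P$ for the law of the mixture, and $\PP$ for probabilities concerning a sample. The data are the leaf states at $N$ independent sites.

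A site has a \emph{change} on the edge $e=\{u,w\}$ if $X_u\ne X_w$. The \emph{length} of $e$ is $t_e=\Pr(X_u\neq X_w)$, and $L=\sum_e t_e$. Fix a constant $0<c\le 1/(2\kappa)$. Throughout, $0<\ell\le1/4$ and $0<\eps\le1/100$.

\begin{defn}
The class $\cC_n(\ell)$ consists of the GM+I models on $n$-taxon binary trees satisfying the following conditions.
\begin{enumerate}
\item[(C1)] $\delta\le1-c$, and $\Pr(X_u=i)\ge c$ for all vertices $u$ and states $i$.
\item[(C2)] $\Pr(X_w\ne i\mid X_u=i)\ge c\,t_e$ for every state $i$ and every edge $e=\{u,w\}$, with its ends in either order.
\item[(C3)] $\ell\le L\le1/c$, and $t_e\le n^{-c}$ for every edge.
\end{enumerate}
Let $N(n,\ell,\eps)$ be the least $N$ for which some function of the data is within $\eps$ of $\delta$ with probability at least $2/3$ under every model in $\cC_n(\ell)$. Define $N_{\rm top}(n,\ell,\eps)$ in the same way, but allow the function to use the labeled topology of $T$ as well.
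\end{defn}

Estimators may depend on $\kappa,c,\ell,\eps$. The positive constants $C,c_1,c_2,\dots$, and those implied by $O(\cdot)$, $\gtrsim$ and $\asymp$, depend only on $\kappa$ and $c$. We write $O_*(\cdot)$ when they may also depend on $\ell$ and $\eps$. We always assume that $n$ is sufficiently large in terms of $\kappa,c,\ell,\eps$. Terms $o(1)$ tend to zero as $n\to\infty$, uniformly over $\cC_n(\ell)$, and `with high probability' means with probability $1-o(1)$.

\smallskip

The process may be rooted at any vertex. For any root, (C1) and (C2) show that the transition matrices on edges directed away from it satisfy
\begin{equation}\label{eq:rates}
c\,t_e\le1-M_e(i,i)\le t_e/c .
\end{equation}
Say that a site \emph{displays} $e$ if its only change is on $e$. Its pattern then has two states, which partition the taxa according to the split of $e$. By (\ref{eq:rates}),
\begin{equation}\label{eq:display}
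P(\text{the site displays }e)\ge c^2t_e\prod_f(1-t_f/c)\ge c_1t_e .
\end{equation}
The probability of $k$ or more changes is at most $(L/c)^k/k!$. So with high probability, no site in a sample of size $O_*(\sqrt n)$ has more than $\log n$ changes.

Finally, put
$$\tau=n^{-c},\qquad d=\tau(1+\log_2n).$$
For any root, each non-root vertex has a descendant leaf, possibly itself, at most $\log_2 n$ edges away. Hence the two ends of every edge have a common descendant leaf within distance $d$.

\section{A Lower Bound on Sequence Length}\label{sec:lower}

Fix a permutation $\sigma$ of $[\kappa]$ without fixed points, with matrix $\Pi$. Given a rooted tree with edge weights $\mu_e\ge0$, take the root distribution and $\pi_I$ to be uniform, and set
\begin{equation}\label{eq:sigma}
M_e=\exp(\mu_e(\Pi-I)).
\end{equation}
For $\kappa=2$ this is the symmetric model. A variable site can be generated by placing a Poisson$(\mu_e)$ number of \emph{marks} on each edge, independently, and applying $\sigma$ at each mark. Vertices of high degree are resolved by edges of weight zero.

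In this model all vertex distributions are uniform, and reversing an edge transposes its matrix. Both $t_e$ and $1-M_e(i,i)$ equal $\mu_e(1+O(\mu_e))$. So the model lies in $\cC_n(\ell)$ if $\delta\le1/2$, all weights are $O(1/n)$, and the total weight lies in $[3\ell/2,1]$.

\medskip

We construct one such model for each $r\in[0,1/10]$. Put $b=2\ell$ and $a=rb$, and define $w_0=0$ and
\begin{equation}\label{eq:w}
w_k+aw_{k-1}=\frac{b^k-a^k}{k},\qquad k\ge1 .
\end{equation}
The numbers $v_k=kw_k/b^k$ satisfy $v_1=1-r$ and $v_k=1-r^k-r\frac{k}{k-1}v_{k-1}$. By induction $1-3r\le v_k\le1$. Set
$$\nu_k=\frac{v_k^2}{4(1-r)^2k^3},\qquad n_k=\lceil\nu_kn\rceil,\qquad K=\lceil\log_2n\rceil .$$

A \emph{block of order $k$} has $k+1$ taxa. Its \emph{upper edge} leaves the root and has all $k+1$ taxa beneath it. Its \emph{lower edge} lies directly beneath the upper edge and has $k$ of the taxa beneath it. These edges have weights $aw_k/n_k$ and $w_k/n_k$, respectively. All other edges have weight zero.

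The tree has $n_k$ blocks of order $k$ for each $k\le K$. Since $\sum_k(k+1)/k^3<3$, the blocks use fewer than $n$ taxa. The remaining taxa are joined to the root by edges of weight zero. The proportion of invariable sites is
\begin{equation}\label{eq:delta}
\delta(r)=1-\frac{1-a}{2(1-r)}=\frac12-\frac{r(1-b)}{2(1-r)} .
\end{equation}
The edge weights are $O(k^2b^k/n)=O(1/n)$. By (\ref{eq:w}) the total weight tends to $\log\frac{1-a}{1-b}$, which lies in $[1.8\,\ell,\log2]$. Thus the model belongs to $\cC_n(\ell)$.

The \emph{size} of a mark is the number of taxa beneath it, and the size of a site is the sum of the sizes of its marks. If the truncation at $K$ is ignored, (\ref{eq:w}) shows that the size of a site has generating function $\delta(r)+h_r(z)$, where
$$h_r(z)=(1-\delta(r))\exp\Big(\sum_{k\ge1}\frac{b^k-a^k}{k}(z^k-1)\Big)=\frac{(1-b)(1-az)}{2(1-r)(1-bz)} .$$
Since $1-az=(1-r)+r(1-bz)$, we find
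\begin{equation}\label{eq:F}
\delta(r)+h_r(z)=\frac12+\frac{1-b}{2(1-bz)} ,
\end{equation}
which does not depend on $r$.

Information about $r$ must therefore come from pairs of sites whose sets $D,D'$ of mutated taxa meet. The \emph{type} of such a pair is
$$(k,i,j)=(|D\cap D'|,\ |D\smallsetminus D'|,\ |D'\smallsetminus D|).$$
Let $H_r(k,i,j)$ be the coefficient of $u^kx^iy^j$ in
\begin{equation}\label{eq:H}
H_r=h_r(x)\,h_r(y)\,(1+ax+ay+a^2u)\sum_{k\ge1}\frac{w_k^2}{\nu_k}u^k .
\end{equation}

\begin{lem}\label{lem:poisson}
Fix $\lambda>0$. Label the leaves by a uniformly random bijection with the taxa, and then draw $N=\lfloor\lambda\sqrt n\rfloor$ sites. Up to total variation distance $o(1)$, the data can be generated from independent Poisson variables with means $\lambda^2H_r(k,i,j)/2$ by a random procedure that does not depend on $r$.
\end{lem}

\begin{pf}
The \emph{kind} of a mark records the order of its block and whether it lies on the upper or lower edge. First draw, for each site $t$, the list $\eta_t$ of the kinds of its marks. This list is empty for an invariable site. For a variable site it has Poisson length and independent entries. Then assign each mark of order $k$ to one of the $n_k$ blocks, uniformly and independently.

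Let $\cM$ be the set of pairs of marks lying in a common block. Call the outcome \emph{simple} if these pairs involve $2|\cM|$ distinct sites. In a simple outcome, a site with root state $i$ has state $\sigma(i)$ on the set $D_t$ of taxa beneath its marks, and state $i$ elsewhere. The \emph{summary} of the outcome lists the pairs of sites given by $\cM$, their types, and the sizes of the other sites. It determines $(D_1,\dots,D_N)$ up to a permutation of the taxa. The labeling and the root states are uniform and independent of the marks. So the data can be generated from the summary without knowing $r$.

A simple outcome $(\eta,\cM)$ has probability
\begin{equation}\label{eq:outcome}
\prod_t\PP(\eta_t)\cdot\prod_kn_k^{-J_k}\cdot\prod_k\prod_{j<m_k}\Big(1-\frac j{n_k}\Big).
\end{equation}
Here $J_k$ is the number of pairs of order $k$, and $m_k$ is the number of marks of order $k$, counting each pair once. Let $\gamma_k=(1-\delta(r))(1+a)w_k$ be the expected number of marks of order $k$ at a site, and put
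$$\Lambda=\frac{N^2}2\sum_{k\le K}\frac{\gamma_k^2}{n_k}.$$
Then $\Lambda\to\frac{\lambda^2}2\sum H_r(k,i,j)$. Define a measure $Q$ on simple outcomes by replacing the last factor of (\ref{eq:outcome}) with $e^{-\Lambda}$. It gives the event $|\cM|=J$ mass
$$e^{-\Lambda}\frac{\Lambda^J}{J!}\cdot\frac{N(N-1)\cdots(N-2J+1)}{N^{2J}} .$$
Thus $Q$ has total mass $1-o(1)$, and $J$ is asymptotically Poisson.

Given $J$, the pairs of sites are placed uniformly under $Q$, and the other sites are independent ordinary sites. If one mark of a Poisson process is distinguished, with configurations weighted by the number of ways of doing so, the remaining marks again form that process. So the types of the pairs are independent, with generating function proportional to (\ref{eq:H}), after truncating at $K$ and replacing $\nu_k$ by $n_k/n$. The four terms in $1+ax+ay+a^2u$ correspond to the four choices of lower or upper edge for the two marks.

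We have $n_k/(n\nu_k)\to1$ uniformly for $k\le K$. The truncation omits weight $O(2^{-K})=o(1/N)$. Hence, up to $o(1)$, the summary under $Q$ arises as follows. Draw the Poisson numbers of pairs of each type given in the statement, place them on random disjoint pairs of sites, and give the other sites independent sizes with law (\ref{eq:F}).

It remains to compare $Q$ with (\ref{eq:outcome}). Under $Q$ the number of marks at paired sites is bounded in probability. By Chebyshev's inequality, outside a set of $Q$-mass $o(1)$ we have $|m_k-N\gamma_k|\le N^{2/3}$ for all $k\le K$. As $n_k\gtrsim n/K^3$, the last factor of (\ref{eq:outcome}) is then
$$\exp\Big(-\sum_k\frac{m_k^2}{2n_k}+o(1)\Big)=e^{-\Lambda+o(1)} .$$
So the true law is at least $(1-o(1))Q$ on a set of $Q$-mass $1-o(1)$. The two measures therefore differ by $o(1)$ in total variation.\hfill\qed
\end{pf}

\begin{thm}\label{thm:lower}
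For every $\kappa\ge2$ and all sufficiently large $n$,
$$N(n,\ell,\eps)\gtrsim\frac{\sqrt n}{\ell^2\eps^2}.$$
The bound holds even for the models (\ref{eq:sigma}) with all edge lengths $O(1/n)$.
\end{thm}

\begin{pf}
We have $w_k^2/\nu_k=4(1-r)^2kb^{2k}$ and $h_r(z)=h_0(z)(1-az)/(1-r)$. Therefore
$$H_0(k,i,j)=(1-b)^2\,k\,b^{2k+i+j}\qquad(k\ge1,\ i,j\ge0),$$
and
\begin{align*}
H_r&=H_0\cdot(1-ax)(1-ay)(1+ax+ay+a^2u)\\
&=H_0\cdot\big[1-a^2(x^2+xy+y^2)+a^3xy(x+y)+a^2u(1-ax)(1-ay)\big].
\end{align*}
The terms linear in $a$ have cancelled. This is the purpose of the upper edges.

Coefficientwise, $axH_0$ and $ayH_0$ are at most $rH_0$, and $a^2uH_0$ is at most $r^2H_0$. Hence
$$|H_r(k,i,j)-H_0(k,i,j)|\le5r^2H_0(k,i,j).$$
The left side vanishes unless $2k+i+j\ge4$. As $b\le1/2$, it follows that
$$\sum_{k,i,j}\frac{(H_r(k,i,j)-H_0(k,i,j))^2}{H_0(k,i,j)}=O(r^4b^4).$$

The Kullback--Leibler divergence of Poisson$(s')$ from Poisson$(s)$ is at most $(s'-s)^2/s$. By Pinsker's inequality and Lemma \ref{lem:poisson}, the data for parameters $0$ and $r$, with random labels, are at total variation distance $O(\lambda r^2b^2)+o(1)$. Take $r=10\eps$, and let $\lambda$ be a small constant times $(\ell\eps)^{-2}$, so that this distance is at most $1/4$.

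By (\ref{eq:delta}), $\delta(0)-\delta(r)\ge r/4>2\eps$. An estimator succeeding with probability $2/3$ for every labeling of both trees would force the distance to be at least $1/3$. So no such estimator uses $\lfloor\lambda\sqrt n\rfloor$ or fewer sites.\hfill\qed
\end{pf}

\begin{rem}\label{rem:generic}
The zeros in the construction are inessential. After multiplying each $M_e$ by a Jukes--Cantor matrix of tiny positive length, (C1)--(C3) hold strictly. Since the law of $N$ sites is continuous in the parameters, the theorem persists when any null set of parameters is excluded.

For DNA we may take $\sigma=(AG)(CT)$, and add transversions at $1/R$ times the transition rate, with $R\ge1$. A sample contains a transversion with probability at most $N/R$. So for the Kimura 2-parameter model with invariable sites and this ratio, the lower bound is a constant times $\min\{R,\sqrt n/(\ell\eps)^2\}$.
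\end{rem}

\section{Capture-Recapture Across a Split}\label{sec:split}

We turn to upper bounds, and consider an arbitrary model in $\cC_n(\ell)$. For a state $i$ and a set $A$ of taxa, let $E_A$ be the event that every taxon in $A$ has state $i$.

\begin{lem}\label{lem:product}
Root $T$ at any vertex $u$. Let $\cE_A$ be the set of edges both of whose ends have a descendant in $A$ within distance $d$. Then
$$\Pr(E_A\mid X_u=i)\le\prod_{e\in\cE_A}M_e(i,i)+d/c .$$
\end{lem}

\begin{pf}
Let $V_A$ be the set of vertices with a descendant in $A$ within distance $d$. Reveal the states one at a time, parents before children. The probability that all of $V_A$ has state $i$ is at most the displayed product. Otherwise, stop at the first vertex of $V_A$ with a different state. None of its proper descendants has been revealed. By (\ref{eq:rates}), its nearby descendant in $A$ has state $i$ with conditional probability at most $d/c$.\hfill\qed
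\end{pf}

The two \emph{sides} of an edge are the subtrees left when it is deleted. Let $p(A)$ be the $P$-probability that a site is not constant on $A$. This is increasing in $A$, and is at most the length of the subtree spanned by $A$.

Suppose $A$ is the taxon set of a side of length $s$, and root at the end of the edge on that side. Every edge of the side is in $\cE_A$, and some taxon of $A$ is within distance $d$ of the root. So a variable site is constant on $A$ with probability at most $e^{-cs}+2d/c$, and
\begin{equation}\label{eq:p}
p(A)\ge c_2s-O(d).
\end{equation}
The same argument applies to the set of all taxa, with $s=L$.

For a taxon $v$, a state $i$, and a partition $A|B$ of the taxa, define
$$x_A=P(X_v=i,E_A^c),\quad x_B=P(X_v=i,E_B^c),\quad x_{AB}=P(X_v=i,E_A^c,E_B^c).$$
Invariable sites contribute to none of these. Also let
$$m=P(X_v=i)-\delta_i=(1-\delta)\Pr(X_v=i)\ge c^2.$$

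\begin{prop}\label{prop:cr}
\begin{enumerate}
\item For every $v$, $i$ and $A|B$, we have $x_Ax_B\le m\,x_{AB}+O(d)$.
\item Suppose $A|B$ is the split of an edge whose sides both have length at least $s$, and $v$ is within distance $d$ of an end of that edge. Then $x_Ax_B=m\,x_{AB}+O(d)$ and $x_A,x_B\ge c_3s-O(d)$.
\end{enumerate}
\end{prop}

\begin{pf}
With $Q=\Pr(\,\cdot\mid X_v=i)$,
$$m\,x_{AB}-x_Ax_B=m^2\big(Q(E_A\cap E_B)-Q(E_A)Q(E_B)\big).$$
Root at $v$. Every edge lies in $\cE_A\cup\cE_B$, so Lemma \ref{lem:product} gives
$$Q(E_A)Q(E_B)\le\prod_eM_e(i,i)+O(d)\le Q(E_A\cap E_B)+O(d).$$
This proves (1).

For (2), let $u$ be the given end of the edge. Conditional on $X_u=i$, the events $E_A$ and $E_B$ are independent. By Lemma \ref{lem:product} each has conditional probability at most $e^{-cs}+d/c$. Conditioning on $X_v=i$ instead changes probabilities by $O(d)$.\hfill\qed
\end{pf}

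We next locate the edges to which part (2) usefully applies. Direct each edge toward a side of length greater than $L/2$, if it has one, and choose a vertex $o$ with no outgoing edge. Since $\tau<L/2$, this vertex is internal. Root $T$ at $o$.

For $\tau\le\theta\le L/4$, the \emph{$\theta$-core} is the set of edges whose side away from $o$ has length greater than $\theta$. Let $s(\theta)$ be its total length. The core is a possibly empty subtree containing $o$, and both sides of a core edge have length at least $\theta$. A topmost edge outside the core, together with everything beneath it, is a \emph{bush}. Each bush has length at most $2\theta$, and each taxon lies in exactly one bush.

\begin{thm}\label{thm:known}
For every $\kappa\ge2$ and all sufficiently large $n$,
$$N_{\rm top}(n,\ell,\eps)\asymp\frac1{\ell^2\eps^2}.$$
\end{thm}

\begin{pf}
Compute empirical frequencies $\hat p$ from $C/\ell^2$ sites, and select an edge whose split $A|B$ maximizes the score $\min\{\hat p(A),\hat p(B)\}$.

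One of the three edges at $o$ has both sides of length at least $L/4$. Take $\theta=c_4L$, with $c_4$ small enough that, by (\ref{eq:p}), both sides of this edge have $p\ge6\theta$. Collect the bushes into at most $1+1/c_4$ groups, each of total length at most $3\theta$. For large $C$, Chebyshev's inequality gives the following with probability at least $9/10$. This edge has score at least $5\theta$, and for each group at most a fraction $4\theta$ of the sites has a change in the group. Every edge outside the core has a side contained in a bush, so the selected edge is then in the core.

Choose a taxon $v$ at most $\log_2n$ edges from the selected edge. By Proposition \ref{prop:cr}, for each $i$ the numbers $x_A,x_B,x_{AB}$ are $\gtrsim\ell^2$, and
$$\delta_i=P(X_v=i)-x_Ax_B/x_{AB}+o(1).$$
With probability at least $9/10$, a further $O((\ell\eps)^{-2})$ sites estimate all these probabilities to relative error $\eps/(10\kappa)$. This proves the upper bound.

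For the lower bound, use (\ref{eq:sigma}) on any fixed tree, with total weight $\mu$ spread equally over the pendant edges. With $r=10\eps$, compare
$$(1-\delta,\mu)=\Big(\frac12,\,3\ell\Big)\quad\text{and}\quad\Big(\frac{1+r}2,\,\frac{3\ell}{1+r}\Big).$$
Given the number of marks, a pattern has the same law in both models. Let $q_k,q_k'$ be the probabilities of $k$ marks. For $k\ge1$,
$$q_k'/q_k=(1+r)^{1-k}e^{3\ell r/(1+r)} .$$
This is $1+O(\ell r)$ for $k=1$, and $1+O(kr)$ for $k\ge2$. Hence $q_0'-q_0=O(\ell^2r)$ and $\sum_k(q_k'-q_k)^2/q_k=O(\ell^2r^2)$. The laws of $N$ sites are thus at total variation distance $O(\ell\eps\sqrt N)$, while the values of $\delta$ differ by $5\eps$.\hfill\qed
\end{pf}

When the tree is unknown, part (1) of Proposition \ref{prop:cr} lets us try false splits without harm. Given $\theta$ and a \emph{training sample}, list the partitions $A|B$ induced by its sites with exactly two states. Using empirical frequencies from an independent \emph{reference sample}, set
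\begin{equation}\label{eq:U}
U_i=\min_{v,\ A|B}\left(\hat P(X_v=i)-\frac{\hat x_A\hat x_B}{\hat x_{AB}+\theta^3}\right).
\end{equation}
The minimum is over all taxa $v$ and all listed partitions. Here and below, an undefined estimate is set to $0$.

\begin{lem}\label{lem:U}
Suppose $d^{1/4}\le\theta\le\min\{c_5,L/4\}$, where $c_5$ is sufficiently small. If some training site displays an edge of the $\theta$-core, and all frequencies in (\ref{eq:U}) have error at most $\theta^4$, then $U_i=\delta_i+O(\theta)$.
\end{lem}

\begin{pf}
Every candidate has $\hat x_A\hat x_B\le m\hat x_{AB}+O(\theta^4)$. So its ratio in (\ref{eq:U}) is at most $m+O(\theta)$, and $U_i\ge\delta_i-O(\theta)$.

For the displayed core edge and a taxon within distance $d$ of it, we have $\hat x_A\hat x_B=m\hat x_{AB}+O(\theta^4)$ and $\hat x_A\hat x_B\gtrsim\theta^2$. Then $\hat x_{AB}\gtrsim\theta^2$, so the ratio is $m+O(\theta)$ with a two-sided error. Hence $U_i\le\delta_i+O(\theta)$.\hfill\qed
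\end{pf}

\section{Optimal Estimation Without the Tree}\label{sec:upper}

The estimator (\ref{eq:U}) may fail when the core is too short to be seen in the sample. In that case we use the overlaps that appeared in the lower bound.

Given an integer $J$ and a sequence of sets, the \emph{pairing procedure} reads the sets in order and maintains a pool, initially empty. If the next set meets no set in the pool, it joins the pool. Otherwise it is paired with the earliest pool set that it meets, and that set leaves the pool. The procedure finishes when $J$ pairs have been formed. Induction on the steps gives the following property.

\begin{quote}
$(*)$ Replacing sets by subsets does not alter the course of the procedure, provided the two members of each pair still meet.
\end{quote}

Let $\bar x$ be the fraction of the $2J$ paired sets that are not contained in their partners. Let $\bar y$ be the fraction of the $J$ pairs in which neither set contains the other. Define
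\begin{equation}\label{eq:alpha}
\hat\alpha=\bar x-\sqrt{\max\{\bar x^2-\bar y,\,0\}} .
\end{equation}

\begin{prop}\label{prop:pair}
Consider a collection of bushes with at most $2n$ edges in all, and with edge weights $\mu_e\ge0$ of total $\mu\in[c\ell/2,\,2/c^2]$. Suppose each bush has weight at most $\theta'=o(1/\log n)$. At independent sites, place independent Poisson$(\mu_e)$ numbers of marks on the edges, and let $F_t$ be the set of taxa beneath the marks of site $t$. Put $\alpha=1-e^{-\mu}$, and fix $J$ and $0<\gamma\le1/10$. With probability at least
$$1-\frac{3}{J\alpha^2\gamma^2}-o(1),$$
the pairing procedure applied to the $F_t$ finishes within $N'=\lceil6\sqrt{Jn}/\mu\rceil$ sites, and $\hat\alpha=\alpha(1+O(\sqrt\gamma))$.
\end{prop}

\begin{pf}
Call two edges, or marks on them, \emph{comparable} if the edges are equal or one lies beneath the other. Two sets $F_t$ meet exactly when their sites have comparable marks. With high probability none of the $N'$ sites has more than $\log n$ marks.

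\emph{Step 1: The procedure finishes.} Let $Y_e$ be the number of marks on $e$ over all $N'$ sites, and let $Z=\sum_e(Y_e-1)_+$. If $Y$ is Poisson$(s)$, then $(Y-1)_+$ has mean $\psi(s)=s-1+e^{-s}$ and variance at most $s(1-e^{-s})\le2\psi(s)$. By convexity,
$$\EE Z\ge2n\,\psi\big(N'\mu/(2n)\big)\ge(9-o(1))J\ge8J.$$
Chebyshev's inequality gives $\PP(Z<4J)\le1/J$.

If $Z\ge4J$, we can select $2J$ disjoint pairs of marks, each pair on a single edge. Given the $Y_e$, marks are assigned to sites independently and uniformly. So with high probability the selected marks belong to $4J$ distinct sites. The pool sets are pairwise disjoint, so if all $N'$ sets were read, at least one site from each selected pair has been paired. That requires $J$ pairs. Thus the procedure finishes with probability at least $1-1/J-o(1)$.

\emph{Step 2: Little of the tree has been touched.} Let $t^*\le N'$ be the number of sites read. Let $S$ be the weight of the edges comparable to some mark of these sites. We claim that $\EE S=o(1)$.

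Let $R_t$ be the corresponding weight for the sites in the pool after $t$ steps. Given the past, the next step forms a pair with probability $1-e^{-R_t}\ge e^{-\mu}R_t$. Therefore
$$\EE\sum_{t<t^*}R_t\le Je^{\mu}.$$
Put $g=\theta'\log n=o(1)$. When no site has more than $\log n$ marks, we have $R_{t+1}\le R_t+g$ and $S\le R_{t^*}+2Jg$. For fixed $s>0$, the event $R_{t^*}\ge s$ then forces $\sum_{t<t^*}R_t\ge\frac s2\lfloor s/(2g)\rfloor$, which tends to infinity. So $S\to0$ in probability by Markov's inequality. The claim follows since $S\le\mu$.

\emph{Step 3: The other marks of the paired sites are nearly independent.} A \emph{run} is a sequence of at most $N'$ marked sites at whose last term the procedure finishes. Distinct runs are disjoint events. A run is \emph{reduced} if each paired site has exactly one mark.

For a reduced run $\omega$ and mark configurations $\xi=(\xi_1,\dots,\xi_{2J})$, let $\omega+\xi$ be the result of adding $\xi_j$ to the $j$th paired site. Every run has this form. Indeed, by $(*)$ we may keep two comparable marks for each pair and delete the other marks of the paired sites.

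Let $\PP(\xi)$ be the probability of $\xi$ as the marks of $2J$ independent sites. The Poisson formula gives
\begin{equation}\label{eq:switch}
\PP(\omega+\xi)\le W(\omega,\xi):=e^{2J\mu}\,\PP(\omega)\,\PP(\xi).
\end{equation}
Call $(\omega,\xi)$ \emph{admissible} if each mark of $\xi$ is incomparable to all other marks of $\omega+\xi$. In that case $\omega+\xi$ is a run with the same pairs, and equality holds in (\ref{eq:switch}). Also $\omega+\xi$ determines $(\omega,\xi)$ among admissible pairs, because $\xi$ consists of those marks of paired sites that are comparable to no other mark. So the admissible pairs have $W$-mass at most $1$.

For given $\omega$, a random $\xi$ is inadmissible with probability at most
$$2J\,S(\omega)+4J^2\mu\theta' .$$
Since $e^{2J\mu}$ is bounded as $n\to\infty$, Step 2 shows that the inadmissible pairs have $W$-mass $o(1)$. In particular $W$ has total mass at most $1+o(1)$.

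\emph{Step 4: Accuracy.} Fix a reduced run $\omega$. In each of its pairs, one of the two sets contains the other. Set $I_j=1$ if the $j$th paired set of $\omega$ strictly contains its partner. Otherwise let $I_j$ indicate that $\xi_j$ is nonempty. When $(\omega,\xi)$ is admissible, $I_j=1$ exactly if the $j$th paired set of $\omega+\xi$ is not contained in its partner. Then
\begin{equation}\label{eq:xy}
\bar x=\frac1{2J}\sum_jI_j,\qquad\bar y=\frac1J\sum_{\text{pairs }\{j,j'\}}I_jI_{j'} .
\end{equation}

Let $\rho$ be the fraction of pairs of $\omega$ whose two sets are equal, and put $\beta=\rho\alpha+1-\rho\ge\alpha$. For random $\xi$ the $I_j$ are independent, and the right sides of (\ref{eq:xy}) have means
$$\frac{\alpha+\beta}2\qquad\text{and}\qquad\alpha\beta .$$
Substituting these means in (\ref{eq:alpha}) gives exactly $\alpha$, whatever the value of $\rho$.

Each sum in (\ref{eq:xy}) is a sum of independent indicators, with mean at least $J\alpha^2$. So both have relative error at most $\gamma$, except with probability $2/(J\alpha^2\gamma^2)$. When they do, write
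$$\hat\alpha=\frac{\bar xz}{1+\sqrt{1-z}},\qquad z=\min\{1,\bar y/\bar x^2\}.$$
Then $z$ has relative error $O(\gamma)$, and $\sqrt{1-z}$ has absolute error $O(\sqrt\gamma)$. Hence $\hat\alpha=\alpha(1+O(\sqrt\gamma))$.

Summing over $\omega$ with the weights $W$, Step 3 bounds the probability of finishing with an inaccurate $\hat\alpha$ by $2/(J\alpha^2\gamma^2)+o(1)$. Together with Step 1 this proves the proposition.\hfill\qed
\end{pf}

We now combine the two estimators.

\begin{thm}\label{thm:main}
Let $\kappa\ge2$, $0<c\le1/(2\kappa)$, $0<\ell\le1/4$ and $0<\eps\le1/100$. For all $n\ge n_0(\kappa,c,\ell,\eps)$,
$$N(n,\ell,\eps)\asymp\frac{\sqrt n}{\ell^2\eps^2}\asymp\sqrt n\;N_{\rm top}(n,\ell,\eps),$$
with constants depending only on $\kappa$ and $c$. The upper bound on $N(n,\ell,\eps)$ is attained by an estimator computable in time polynomial in the size of the data.
\end{thm}

\begin{pf}
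By Theorems \ref{thm:lower} and \ref{thm:known}, it remains to construct the estimator. Set
$$\theta_1=n^{-c/7},\qquad\theta_2=n^{-c/5},\qquad J=\lceil C\ell^{-2}\eps^{-4}\rceil,\qquad\zeta=1/100,$$
with $C$ large. Let $C_0=\lceil1/(c_1\zeta^2)\rceil$. Divide the sites into four independent samples:
\begin{itemize}
\item a pairing sample of size $N_1=\lceil30\sqrt{Jn}/(c^3\ell)\rceil$;
\item a test sample of size $N_2=C_0N_1$;
\item a training sample of size $N_3=C_0N_2$;
\item a reference sample of size $\lceil\sqrt n\rceil$.
\end{itemize}
Their total size is $O(\sqrt n/(\ell\eps)^2)$.

\emph{The estimator.} For a site $X$, let $D_i(X)$ be the set of taxa not in state $i$. With $\hat p$ computed from the reference sample, call $\min_i\hat p(D_i(X))$ the \emph{spread} of $X$, and call a minimizing $i$ its \emph{consensus}.

For each $i$, apply the pairing procedure to the sets $D_i(X)$ of the pairing sites with consensus $i$, obtaining $\hat\alpha_i$. Let $f_i$ be the fraction of pairing sites with consensus $i$. Let $g_i$ be the fraction that have consensus $i$ and are not constant. Put
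$$V_i=f_i-g_i/\hat\alpha_i .$$
If some test site has spread greater than $n^{-c/6}$, output $U=\sum_iU_i$, using (\ref{eq:U}) with $\theta=\theta_2$. Otherwise output $V=\sum_iV_i$. All of this takes polynomial time.

The reference sample is used for polynomially many events, which are determined by the other samples. By Hoeffding's inequality, with high probability all their frequencies have error at most $n^{-1/5}\le\theta_2^4$. With high probability, too, no site has more than $\log n$ changes. We absorb the failure of these events into terms $o(1)$.

\emph{Spread and consensus.} If $X$ displays an edge of the $\theta_1$-core, each $D_i(X)$ contains the taxa of one side of that edge. By (\ref{eq:p}) its spread is $\gtrsim\theta_1$, and so exceeds $n^{-c/6}$.

Now let $\theta\in\{\theta_1,\theta_2\}$, and suppose that $s(\theta)\le\theta$ and that $X$ has no change on the $\theta$-core. We claim that $X$ has consensus $X_o$ and spread $O(\theta\log n)$.

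Let $A$ be the set of taxa in the bushes where $X$ has changes. Then $D_{X_o}(X)\subseteq A$, and $p(A)=O(\theta\log n)$. For $j\ne X_o$, the set $D_j(X)$ contains $A^c$. Choose one bush outside $A$. Consider any site with no change in that bush, the core, or the bushes of $A$. If it is constant on $A^c$, it is constant on all taxa. Hence (\ref{eq:p}) gives
$$p(A^c)\ge c_2L-O(\theta\log n)\gtrsim\ell,$$
and the claim follows.

\emph{Errors when $U$ is used.} Suppose $s(\theta_2)\ge\zeta/N_2$. By (\ref{eq:display}), some training site displays an edge of the $\theta_2$-core, except with probability $e^{-1/\zeta}\le\zeta$. Lemma \ref{lem:U} then gives $U=\delta+o(1)$.

Suppose instead that $s(\theta_2)<\zeta/N_2$. Except with probability $\zeta$, no test site has a change on that core. By the claim all test spreads are then $O(\theta_2\log n)$, and $U$ is not used. In either case an inaccurate $U$ is output with probability at most $\zeta+o(1)$.

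\emph{Errors when $V$ is used.} If $s(\theta_1)\ge\zeta/N_1$, then by (\ref{eq:display}) some test site displays an edge of the $\theta_1$-core, except with probability $\zeta$. So $V$ is used with probability at most $\zeta+o(1)$.

Suppose then that $s(\theta_1)<\zeta/N_1$. Except with probability $\zeta$, no pairing site has a change on the $\theta_1$-core. By the claim and the natural coupling, at a cost of $\zeta+o(1)$ we may replace the core matrices by identity matrices and the consensus by $X_o$.

Fix $i$, and put $m_i=(1-\delta)\Pr(X_o=i)\ge c^2$. On bush edges set $\mu_e=-\log M_e(i,i)$. By (\ref{eq:rates}) these weights satisfy the hypotheses of Proposition \ref{prop:pair}, with $\theta'=4\theta_1/c$ and $\alpha\gtrsim\ell$.

A variable site with $X_o=i$ can be generated from Poisson marks as follows. An edge with no marks strictly above it changes if and only if it is marked, and its new state is drawn from $M_e(i,\cdot)$ conditioned to differ from $i$. Beneath such a marked edge, the Markov process continues with fresh randomness. Thus $D_i(X)$ is contained in the set $F$ of taxa beneath the marks. Given at most $\log n$ marks, the two sets are equal except with probability $O(\theta_1\log n)$.

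With high probability there are at least $c^2N_1/2\ge N'$ such sites. The other sites with $X_o=i$ are invariable, and their empty sets play no part in the pairing. Run the procedure on the sets $F$. With high probability $D_i(X)=F$ at each of the at most $2J$ paired sites. By $(*)$, the observed sets then give the same pairs and the same $\hat\alpha_i$.

With high probability we also have $f_i=\delta_i+m_i+o(1)$ and $g_i=m_i\alpha+o(1)$. On the event in Proposition \ref{prop:pair}, therefore,
$$V_i-\delta_i=m_i(1-\alpha/\hat\alpha_i)+o(1)=O(\sqrt\gamma)+o(1).$$
Take $\gamma$ to be a small constant times $\eps^2$, so that this error is at most $\eps/\kappa$. Then take $C$ large enough that $3/(J\alpha^2\gamma^2)\le1/(20\kappa)$.

The total probability of an error greater than $\eps$ is at most $2\zeta+1/20+o(1)$, which is less than $1/3$.\hfill\qed
\end{pf}

\section{Models with Several Comparable Substitutions}\label{sec:three}

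In the models (\ref{eq:sigma}), two substitutions in unrelated lineages produce the same state. They can therefore be mistaken for one substitution above a larger clade. If the two can produce different states, some sites reveal multiple substitutions directly. This removes the dependence on $n$.

\begin{thm}\label{thm:three}
Let $\kappa\ge3$, and restrict $\cC_n(\ell)$ to models with
$$\Pr(X_w=j\mid X_u=i)\ge c\,t_e$$
for all $i\ne j$ and every edge $e=\{u,w\}$, with its ends in either order. For all sufficiently large $n$, a number of sites depending only on $\kappa,c,\ell,\eps$ suffices to estimate $\delta$ within $\eps$ with probability at least $2/3$, without knowledge of the tree.
\end{thm}

\begin{pf}
Root $T$ at a fixed taxon $v_0$, and let $\chi=\sum t_et_f$, summed over ordered pairs of comparable edges. Let $q$ be the probability that some taxon differs from $v_0$ at both of two independent sites. A union bound and (\ref{eq:display}) give
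\begin{equation}\label{eq:q}
c_1^2\chi\le q\le\chi .
\end{equation}
We give one estimator for small $\chi$ and another for large $\chi$, and use $q$ to choose between them.

For each state $i$ choose $j\ne i$. Let $G_1$ be the event that some taxon has state $j$, and $G_2$ the event that some taxon has a state outside $\{i,j\}$. Define $y_1,y_2,y_{12}$ to be the $P$-probabilities of $G_1$, $G_2$ and $G_1\cap G_2$, each intersected with $\{X_{v_0}=i\}$.

Generate a variable site with $X_{v_0}=i$ by giving every edge an independent label with law $M_e(i,\cdot)$. Use the label as the next state when all labels above it equal $i$, and use fresh randomness elsewhere. Except with probability $O(\chi)$, no two distinct comparable edges have labels other than $i$, and there is no change beneath such a label. In that case $G_1$ and $G_2$ agree with the corresponding events for the labels.

The two label events each have probability at least $1-e^{-cL}$. Comparing the product formulas for their complements shows that their covariance is $O(\sum t_e^2)=O(\chi)$. So when $\chi/\ell^2$ is sufficiently small, $y_{12}\gtrsim\ell^2$ and
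\begin{equation}\label{eq:three}
\delta_i=P(X_{v_0}=i)-y_1y_2/y_{12}+O(\chi/\ell^2).
\end{equation}
Choose $\chi_0\asymp\eps\ell^2$ so that the error is at most $\eps/(2\kappa)$ whenever $\chi\le\chi_0$. For such models the empirical version of (\ref{eq:three}) estimates $\delta$ within $\eps$ from $O_*(1)$ sites, with probability at least $9/10$.

Next put $\chi_1=c_1^2\chi_0/4$, and suppose $\chi\ge\chi_1$. Fix $\theta\le c\chi_1/8$, independent of $n$, and small enough for Lemma \ref{lem:U} to give error at most $\eps/\kappa$. Outside the $\theta$-core and the bush containing $v_0$, comparable edges lie in the same bush. Hence
$$\chi\le2L\,(s(\theta)+2\theta)+2L\theta ,$$
which forces $s(\theta)\ge\theta$. By (\ref{eq:display}), one of $O(1/\theta)$ training sites displays a core edge with probability at least $19/20$.

We must also control the frequencies in (\ref{eq:U}) for all $n$ choices of $v$. Partition the edges into $O(\theta^{-5})$ connected pieces of length at most $\theta^5$. To do so, root at $o$ and repeatedly remove a lowest edge that, with the remaining edges beneath it, has length at least $\theta^5/3$. Those edges form a piece, and whatever is left at the end forms the last piece.

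Two taxa in the same piece agree at every site with no change in that piece. So it suffices to have error at most $\theta^4/4$ in the frequencies for one taxon per piece, and in the frequency of a change in each piece. These are $O_*(1)$ events. Thus $O_*(1)$ reference sites suffice with probability at least $19/20$, and Lemma \ref{lem:U} applies.

Finally, use $O_*(1)$ pairs of sites to estimate $q$ within $\chi_1$, with probability at least $9/10$. Use (\ref{eq:three}) if the estimate is at most $2\chi_1$, and use (\ref{eq:U}) otherwise. By (\ref{eq:q}), an accurate estimate implies $\chi\le\chi_0$ in the first case and $\chi\ge\chi_1$ in the second.\hfill\qed
\end{pf}

These results show both the promise and the limits of estimating invariable sites without a tree. On the class $\cC_n(\ell)$, no refinement or averaging of the formulas of \cite{AR,SHL} can succeed with $o(\sqrt n)$ sites, and neither can a full likelihood analysis. For DNA models with all substitution rates comparable, that obstruction disappears.

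Our bounds are worst-case and asymptotic in $n$, and we have made no attempt to obtain constants suitable for data analysis. Remark \ref{rem:generic} shows that the sample size in Theorem \ref{thm:three} must grow with the ratio of transitions to transversions. We have not determined the exact dependence.

\end{document}
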